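# Every Certifiable Policy Improvement Can Be Learned, at Quadratic Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

A dataset can show that a better policy exists without showing what that policy is. Bastani, Bastani and Chen recently asked whether the first task is strictly easier than the second, and separated the two for a restricted class of algorithms. We determine how much easier it can be. Our main result is a black-box reduction. If a test that is valid on all instances uses $N$ samples to certify that a gain over the baseline is attainable, then $O(N^2(B+\log(1/\delta)))$ samples suffice to attain that gain, up to $O(1/N)$, with probability $1-\delta$. Here $B$ is at most the number of bits recorded about a unit after its covariates. The bound does not depend on the covariate space, and it needs no policy class, smoothness or overlap. It covers sequential decisions and hidden confounding. In sequential experiments the $O(1/N)$ loss becomes a surplus, so the improving policy problem reduces to the policy existence problem. We also prove that the rate $N^2B$ is optimal up to a constant, against all algorithms. The lower bound uses a Bell inequality to build experiments in which a constant number of units proves that a large gain is attainable, while arbitrarily many are needed to realize any fixed part of it.

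## 1 Introduction

An analyst with data from a trial often asks two questions in turn. Could any policy do better than the current one? If so, which policy should be deployed? A positive answer to the first question is commonly used to justify collecting more data for the second. That use rests on a premise: once an improvement has been detected, a policy that achieves it is within reach.

Bastani, Bastani and Chen (2026) formalized the two questions as the *policy existence problem* and the *improving policy problem*. In their framework an algorithm may abstain, but it must be *valid*, meaning that it rarely gives a wrong answer on any instance. An improving policy is a proof of existence, so existence is the easier problem. They asked whether it is strictly easier. In a Gaussian model with finitely many types, they proved a polynomial gap against learners that satisfy a monotonicity condition.

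The analyst needs a bound in the other direction, and it is not obvious that one exists. The covariates might be images or text, so that no value is ever seen twice. The test might pool faint signals across the population, or use prior knowledge that the analyst cannot inspect. In a sequential problem, even evaluating one given policy can take a number of trajectories exponential in the horizon.

We show that validity alone gives a bound. Any valid test can be turned into a learner that succeeds wherever the test does. The price is the square of the sample size, multiplied by the amount of information recorded after the covariates. Both factors are necessary.

### 1.1 Related Work

Guarantees for policy learning usually depend on the complexity of a policy class and on overlap (Kitagawa and Tetenov, 2018; Athey and Wager, 2021). Work on safe improvement certifies a particular candidate policy (Thomas et al., 2015; Wang, 2026). A separate line tests whether personalization helps, or gives confidence bounds for the optimal value (Gail and Simon, 1985; Luedtke and van der Laan, 2016; Li and Brunskill, 2026).

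Several papers besides Bastani, Bastani and Chen (2026) separate inference from learning in particular models. Kong, Valiant and Brunskill (2020) estimate the optimal value of a linear bandit with $d$-dimensional Gaussian contexts of known covariance from about $\sqrt d$ samples, whereas learning takes about $d$. Koch et al. (2026) show that, in a weak-signal Gaussian model, the optimal value is estimable although the optimal policy is not learnable. We know of no earlier converse to such separations that holds for arbitrary tests and covariates.

The closest reductions come from learning theory. Vadhan (2017) and Kothari and Livni (2018) convert an algorithm that distinguishes structured binary labels from pure noise into a classifier. The latter turn $N$ samples into $O(N^3/\epsilon^2)$ samples at excess error $\epsilon$. Our null hypothesis is composite: outcomes may be highly predictable while the baseline remains optimal. Our reduction is quadratic, and it applies when the value of a policy cannot be estimated at all. Dughmi and Pour (2026) find a quadratic overhead in a different problem, that of matching realizable classification error rates certified from unlabeled data.

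We borrow several ideas. Updating a simulator until it fools a distinguisher is the method of Trevisan, Tulsiani and Vadhan (2009) and Dwork et al. (2021). Vadhan and Zheng (2013) combine it with relative-entropy projections, and Dwork and Tankala (2025) apply it to property testers. We also use the three-point inequality for proximal steps (Chen and Teboulle, 1993) and a standard fast-rate argument (van Erven et al., 2015). Our lower bound uses the inequality of Clauser, Horne, Shimony and Holt (1969) and the correlations of Popescu and Rohrlich (1994). It is inspired by pairwise checks in verifiable secret sharing (Ben-Or et al., 1988) and by verifiable random functions (Micali et al., 1999).

### 1.2 Contributions

Our first contribution is the reduction (Theorem 1). For sequential experiments it gives, for every set of instances,
$$
n_{\mathrm{exist}}\le n_{\mathrm{imp}}\le O\big(B\,n_{\mathrm{exist}}^2\big)
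$$
at constant confidence (Theorem 2). It also reaches the top of the hierarchy: a valid lower confidence bound that is close to the optimal value yields a nearly optimal policy (Corollary 1). For two-arm trials with binary outcomes, $O(N^2)$ samples yield a deterministic policy that beats both constant policies (Corollary 2).

Our second contribution is a matching lower bound, with no restriction on the learner (Theorem 3). The two results show that covariates and post-treatment data play different roles. No amount of covariate information can make the gap more than quadratic, while post-treatment data can make it arbitrarily large. The exponent two is already necessary in a two-arm trial that records only a binary outcome (Theorem 4).

## 2 Problem Formulation

We keep the notions of abstention and validity of Bastani, Bastani and Chen. In place of their balanced Gaussian model, we consider i.i.d. units with arbitrary covariates and finite-valued records. Throughout, logarithms are natural, $\delta\in(0,1/8]$, and implied constants are absolute. All minimizers are chosen measurably.

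### 2.1 Policy Learning Instances

A unit has covariates $X$ in a standard Borel space $\mathcal X$ and an unobserved *response type* $U$ in a finite set $\mathcal U$. We observe $W=(X,Z)$, where the *record* $Z$ lies in a finite set $\mathcal Z$ and has a known law $q_{x,u}$ given $(X,U)=(x,u)$. There is a finite set $\mathcal D$ of decision rules, with a baseline rule $d_0(x)$ for each $x$. A known function $r(x,u,d)\in[-1,1]$ gives the gain of rule $d$ over the baseline, so $r(x,u,d_0(x))=0$. We call these ingredients a *design*.

An *instance* $P$ is any law of $(X,U)$. We write $P=(\mu,\omega)$, where $\mu$ is the law of $X$ and $\omega(x)\in\Delta(\mathcal U)$ is the conditional law of $U$. Both are unknown. We write $\bar P$ for the law of $W$, and $\bar Pf$ for the mean of $f(W)$. For $\omega\in\Delta(\mathcal U)$, let $q_{x,\omega}=\sum_u\omega(u)q_{x,u}$.

The *capacity* of the design is
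$$
B=\sup_{x}\ \min_{\omega\in\Delta(\mathcal U)}\ \max_{u}\ \mathrm{KL}(q_{x,u}\,\|\,q_{x,\omega}).\tag{1}
$$
By Lemma 9(a), this is the largest mutual information between $U$ and $Z$ at a fixed $x$. In particular, $B\le\log|\mathcal Z|$. Here are three examples.

- **Sequential experiments.** In round $i=1,\dots,H$, a known logging policy picks an action from a finite set, given $x$ and the history. An observation in a finite set $\mathcal O_i$ follows. The last observation has the form $(o,Y)$, with outcome $Y\in\{0,1\}$. The type $U$ is an arbitrary table listing the observation that follows each sequence of actions, and $Z$ is the trajectory. The rules are all deterministic history-dependent strategies, and $r$ is the outcome under $d$ minus the outcome under $d_0(x)$. The logging policy may give actions probability zero. Taking $\omega$ uniform shows that $B=\sum_i\log|\mathcal O_i|$.
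- **Two-arm trials.** This is the case of one round, a fair coin $A\in\{0,1\}$, and no observation except $Y$. Here $B=\log2$. We write $\tau(x)$ for the conditional treatment effect.
- **Confounded data with an instrument.** A binary instrument is drawn from a known law given $X$. The type $U$ lists the binary treatment taken under each value of the instrument, and the binary outcome under each treatment. Here $B\le\log8$, and policy values need not be identified.

### 2.2 Policy Learning Problems

A *policy* is a map $\pi:\mathcal X\to\Delta(\mathcal D)$. Its *gain* is $J(\pi;P)=\mathbb E\sum_d\pi(d\mid X)\,r(X,U,d)$. The optimal gain is
$$
\Gamma(P)=\mathbb E_\mu\,\Gamma_X(\omega(X)),\qquad\text{where}\qquad \Gamma_x(\omega)=\max_d\sum_u\omega(u)\,r(x,u,d)\in[0,1].
$$
As a supremum of linear functionals, $\Gamma$ is convex under mixtures of instances. For a threshold $\gamma\ge0$, we study two problems.

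- **Policy existence problem:** output $1$ if $\Gamma(P)>\gamma$, and $0$ otherwise.
- **Improving policy problem:** output a policy with gain greater than $\gamma$, or $0$ if there is none.

The threshold $\gamma=0$ asks for any improvement. A threshold near $\Gamma(P)$ asks for a nearly optimal policy.

### 2.3 Sample Complexity

An algorithm may also abstain. It is *$\delta$-valid* if, on every instance, it gives a wrong answer with probability at most $\delta$. For a set $\mathcal Q$ of instances, $n_{\mathrm{exist}}(\mathcal Q,\gamma,\delta)$ is the least sample size at which some $\delta$-valid existence algorithm abstains with probability at most $\delta$ on each instance in $\mathcal Q$. We define $n_{\mathrm{imp}}(\mathcal Q,\gamma,\delta)$ in the same way, and omit $\delta$ when it equals $1/8$. Clearly $n_{\mathrm{exist}}\le n_{\mathrm{imp}}$.

The set $\mathcal Q$ is arbitrary. It can encode smoothness, sparsity or any other prior knowledge. An algorithm may rely on that knowledge for power, but not for validity.

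## 3 Theoretical Analysis

Section 3.1 presents the reduction and its consequences. Section 3.2 shows that it is optimal.

### 3.1 Reducing Policy Improvement to Policy Existence

A *test* is a function $\phi:(\mathcal X\times\mathcal Z)^N\to[0,1]$, giving the probability of declaring that a gain is attainable. Its *power* on an instance $Q$ is $F(Q)=\bar Q^{\otimes N}\phi$.

Our algorithm maintains a simulated law $g(\cdot\mid x)$ for the record, and uses the test to score it. Let $m=2N$, and let $\Phi(w_1,\dots,w_m)$ be the average of $\phi$ over all ordered $N$-tuples with distinct indices. Take samples $W_i=(X_i,Z_i)$ for $i<m$. For $s\in[0,1]$, form $W_i^s$ by keeping $Z_i$ with probability $s$ and otherwise redrawing it from $g(\cdot\mid X_i)$, independently over $i$. Define
$$
f_s(w)=\mathbb E\big[\Phi(W_1^s,\dots,W_{m-1}^s,w)\mid W_1,\dots,W_{m-1}\big],
$$
and define the *score*
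$$
h(x,z)=\int_0^1\Big(f_s(x,z)-\big\langle g(\cdot\mid x),f_s(x,\cdot)\big\rangle\Big)\,ds.\tag{2}
$$

**Algorithm 1: PolicyFromTest$(\phi,\gamma,\delta)$**

Set $\eta=1/32$, $n_0=2^{17}m$ and $T=\lceil2048\,m\,(B+\log(1/\delta))\rceil$. Let $\omega_1(x)$ attain the minimum in (1). For $t=1,\dots,T$, put $g_t(\cdot\mid x)=q_{x,\omega_t(x)}$, toss a fair coin, and do the following.

1. *On heads, take a fitting step.* Draw $m-1$ fresh samples. Let $h_t$ be the score (2) with $g=g_t$, and let $\lambda_t=0$.
2. *On tails, take a penalty step.* Draw fresh covariates $X_1,\dots,X_{n_0}$. Let $h_t=0$, and let $\lambda_t\in[0,1]$ minimize $\sum_i e^{-\Psi_t(X_i,\lambda)}$, where
$$
\Psi_t(x,\lambda)=\min_{\omega\in\Delta(\mathcal U)}\big\{\mathrm{KL}(q_{x,\omega}\,\|\,g_t(\cdot\mid x))+\lambda(\Gamma_x(\omega)-\gamma)\big\}.
$$
3. *In both cases, update.* Let $\omega_{t+1}(x)$ minimize $\mathrm{KL}(q_{x,\omega}\,\|\,g_t(\cdot\mid x))+c_t(x,\omega)$, where
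$$
c_t(x,\omega)=\lambda_t(\Gamma_x(\omega)-\gamma)-\eta\langle q_{x,\omega},h_t(x,\cdot)\rangle.
$$

Finally, with $\Lambda=\sum_t\lambda_t$, return the policy
$$
\hat\pi(x)\in\arg\max_{\pi\in\Delta(\mathcal D)}\ \min_u\Big\{\Lambda\sum_d\pi(d)\,r(x,u,d)-\eta\sum_t\langle q_{x,u},h_t(x,\cdot)\rangle\Big\}.\tag{3}
$$

The policy can be evaluated at a new $x$ by replaying the updates there with the stored samples. We count only samples, and we have not optimized constants.

**Theorem 1.** *Fix any design and any $\gamma\ge0$. Suppose that $F(Q)\le1/4$ for every instance $Q$ with $\Gamma(Q)\le\gamma+1/(32N)$. Algorithm 1 uses*
$$
O\big(N^2(B+\log(1/\delta))\big)\tag{4}
$$
*samples. On every instance $P$ with $F(P)\ge1/2$, it returns a policy with $J(\hat\pi;P)>\gamma$ with probability at least $1-\delta$.*

The proof is in Section 4, and it rests on a dichotomy. If the test has much less power on simulated data than on real data, then a fitting step makes progress of order $1/N$. Otherwise, validity forces the simulation to be far from all instances with small optimal gain, and a penalty step makes progress of order $1/N$. Once the total progress exceeds $B$, the policy (3) must have gain above $\gamma$. This takes about $NB$ steps of $O(N)$ samples each. No step estimates the value of a candidate policy, which is why overlap is not needed.

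In sequential experiments, the slack $1/(32N)$ comes for free.

**Theorem 2.** *Consider a sequential experiment, and let $\mathcal A$ be a $1/8$-valid existence algorithm with threshold $\gamma$ and sample size $N$. There is a $\delta$-valid improving policy algorithm with sample size (4) that abstains with probability at most $\delta$ wherever $\mathcal A$ abstains with probability at most $1/8$. On every instance, the probability that it returns a policy with gain at most $\gamma+1/(11N)$ is at most $\delta$. In particular, for every $\mathcal Q$,*
$$
n_{\mathrm{imp}}(\mathcal Q,\gamma,\delta)=O\Big(n_{\mathrm{exist}}(\mathcal Q,\gamma)^2\,\big(B+\log(1/\delta)\big)\Big).
$$

The proof is in Appendix A.1. With $H$ rounds and $S$ possible observations per round, the bound is $O(N^2H\log S)$ at constant confidence, whatever the actions and the logging policy.

The target gain need not be chosen in advance.

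**Corollary 1.** *In any design, let $\hat\Gamma$ be a statistic of $N$ samples such that $\hat\Gamma\le\Gamma(Q)$ with probability at least $3/4$ on every instance $Q$. There is an algorithm with sample size (4) that has the following property for every $P$ and every real $y$. If $\hat\Gamma\ge y$ with probability at least $3/4$ on $P$, then the algorithm's policy has gain at least $y-1/(16N)$ with probability at least $1-\delta$.*

Taking $y=\Gamma(P)-\epsilon$ shows that certifying the optimal value to accuracy $\epsilon$ yields a policy with regret at most $\epsilon+1/(16N)$.

Bastani, Bastani and Chen ask for a deterministic policy that beats both constant policies. That version of the problem also reduces to its existence question.

**Corollary 2.** *In a two-arm trial, let $\mathcal A$ be a $1/8$-valid algorithm that uses $N$ samples to decide whether some policy beats both constants. There is a $\delta$-valid algorithm that uses $O(N^2\log(1/\delta))$ samples to find a deterministic policy beating both constants by $1/(22N)$, or to report that no policy beats both. It abstains with probability at most $\delta$ wherever $\mathcal A$ abstains with probability at most $1/8$.*

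Both corollaries are proved in Appendix A.2.

### 3.2 Tight Gap Between the Two Problems

**Theorem 3.** *Let $k,p\ge1$ be integers.*

*(a) There is a one-round experiment with $B=(2p+1)\log2$, and a set $\mathcal Q$ of instances with $\Gamma=1/2$, such that*
$$
n_{\mathrm{exist}}(\mathcal Q,1/4)=O(\sqrt k)\qquad\text{and}\qquad n_{\mathrm{imp}}(\mathcal Q,1/4)\ge kp/8.
$$
*Moreover, every learner with $n$ samples has expected gain at most $n/(2kp)$ on some instance in $\mathcal Q$.*

*(b) There is a two-round experiment with $B=O(p+\log k)$, and a set $\mathcal Q$, for which the two displayed bounds hold at threshold $0$.*

*Both experiments choose between two actions by a fair coin in each round.*

The proof is in Appendix A.3. Part (a) matches Theorem 2 up to a constant, jointly in $N$ and $B$. Part (b) does the same for the problem of finding any improvement at all, once $p\ge\log k$. Taking $k=1$ shows that no function of $n_{\mathrm{exist}}$ alone bounds $n_{\mathrm{imp}}$.

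In the construction, the post-treatment data of two units in the same block satisfy a parity equation. A Bell inequality shows that these equations can hold only if the successful action is nearly determined by the covariates. Yet the data reveal nothing about that action outside the linear span of the covariates already seen.

Without extra post-treatment data, the gap is still quadratic up to logarithms.

**Theorem 4.** *For all large $k$, there is a two-arm trial and a set $\mathcal Q$ with $n_{\mathrm{exist}}(\mathcal Q,0)=O(\sqrt k\log^2k)$ and $n_{\mathrm{imp}}(\mathcal Q,0)>k\log k$. The same bounds hold for the problem of beating both constants.*

The proof is in Appendix A.4. Thus Corollary 2 is optimal up to a factor $\log^3N$ at constant confidence.

## 4 Proof of Theorem 1

The algorithm uses at most $Tn_0$ samples, which gives (4). Fix an instance $P$ with covariate law $\mu$ and $F(P)\ge1/2$. The hypothesis implies $\gamma<\Gamma(P)\le1$.

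Let $\psi_t(x)$ be the minimum value in the update step. Define the *progress* of step $t$ as
$$
\xi_t=\mathbb E_\mu\psi_t+\eta\,\bar Ph_t .
$$
We first relate total progress to the gain of the output.

**Lemma 1.** *On every run, $\Lambda\,(J(\hat\pi;P)-\gamma)\ge\sum_t\xi_t-B$.*

*Proof.* Fix $x$ and drop it from the notation. Let $\mathcal Z'$ be the union of the supports of the $q_u$. Since $B<\infty$, $g_1$ is positive on $\mathcal Z'$.

By induction, so is every $g_t$. Indeed, suppose $g_{t+1}$ vanished somewhere on $\mathcal Z'$. The function $y\log y$ has slope $-\infty$ at zero, and $c_t$ is Lipschitz. Moving $\omega_{t+1}$ slightly toward the uniform law would therefore lower the objective.

Hence the KL term is differentiable at $\omega_{t+1}$. Since $c_t$ is convex, optimality gives, for every $\omega$,
$$
\big\langle q_\omega-g_{t+1},\ \log(g_{t+1}/g_t)\big\rangle+c_t(\omega)-c_t(\omega_{t+1})\ge0.
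$$
This rearranges to
$$
c_t(\omega)\ge\psi_t-\mathrm{KL}(q_\omega\|g_t)+\mathrm{KL}(q_\omega\|g_{t+1}).
$$
We have $\mathrm{KL}(q_\omega\|g_1)\le B$ by (1) and convexity. Summing over $t$ gives
$$
\Lambda\,\Gamma_x(\omega)-\eta\sum_t\langle q_\omega,h_t\rangle\ \ge\ \Lambda\gamma+\sum_t\psi_t-B .
$$
By the minimax theorem, the minimum of the left side over $\omega$ is the value of the matrix game (3). So for every $u$,
$$
\Lambda\sum_d\hat\pi(d\mid x)\,r(x,u,d)-\eta\sum_t\langle q_{x,u},h_t(x,\cdot)\rangle\ \ge\ \Lambda\gamma+\sum_t\psi_t(x)-B.
$$
Average over $(x,u)\sim P$. ∎

In the next four lemmas we fix a step $t$, condition on everything before it, and drop the index $t$. Let $G=(\mu,\omega_t)$ be the simulated instance, and put $D=F(P)-F(G)$.

The next lemma is the source of the quadratic rate. It shows that the second moments of the score are of the same order $1/N$ as its mean.

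**Lemma 2.** *The score satisfies $|h|\le1$ and $\langle g(\cdot\mid x),h(x,\cdot)\rangle=0$ for all $x$. Taking expectations over the $m-1$ samples,*
$$
\mathbb E[\bar Ph]=\frac Dm,\qquad \mathbb E[\bar Gh^2]\le\frac1{2m},\qquad \mathbb E[(\bar Ph)^2]\le\frac5{4m}.
$$

*Proof.* The first two claims are immediate from (2). Let $h_s$ be the integrand in (2), and let $\nu_s=s\bar P+(1-s)\bar G$. Because $\bar P$ and $\bar G$ have the same covariate law, the $W_i^s$ are i.i.d. with law $\nu_s$, and
$$
\bar Ph_s=\bar Pf_s-\bar Gf_s .
$$
By the symmetry of $\Phi$,
$$
\frac{d}{ds}\,\nu_s^{\otimes m}\Phi=m\,\big(\nu_s^{\otimes(m-1)}\otimes(\bar P-\bar G)\big)\Phi=m\,\mathbb E[\bar Ph_s].
$$
Integrating over $[0,1]$ gives $D=m\,\mathbb E[\bar Ph]$.

Variance is a convex functional, so Jensen's inequality and Lemma 10 give $\mathbb E\operatorname{Var}_{\nu_s}(f_s)\le1/(8m)$. We also have
$$
\operatorname{Var}_{\nu_s}(f_s)=s\operatorname{Var}_{\bar P}(f_s)+(1-s)\operatorname{Var}_{\bar G}(f_s)+s(1-s)(\bar Pf_s-\bar Gf_s)^2,
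$$
and $\bar Gh_s^2\le\operatorname{Var}_{\bar G}(f_s)$. Therefore
$$
\mathbb E[\bar Gh_s^2]\le\frac1{8m(1-s)},\qquad \mathbb E[(\bar Ph_s)^2]\le\frac1{8m\,s(1-s)}.
$$
The claims follow from Minkowski's integral inequality, since $\int_0^1(1-s)^{-1/2}ds=2$ and $\int_0^1(s(1-s))^{-1/2}ds<\sqrt{10}$. ∎

Below we repeatedly use $e^y\le1+y+y^2$ for $|y|\le1$.

**Lemma 3.** *In a fitting step, $\mathbb E\,e^{-\xi}\le1+\dfrac{1-16D}{512\,m}$.*

*Proof.* Relax the update to a minimization over all laws on $\mathcal Z$. By Lemma 9(b) and the centering of $h$,
$$
\psi(x)\ge-\log\big\langle g(\cdot\mid x),e^{\eta h(x,\cdot)}\big\rangle\ge-\eta^2\big\langle g(\cdot\mid x),h(x,\cdot)^2\big\rangle .
$$
So $\xi\ge\xi':=\eta\bar Ph-\eta^2\bar Gh^2$, and $|\xi'|\le1$. By Lemma 2 and $\bar Gh^2\le1$,
$$
\mathbb E\xi'\ge\frac{\eta D}m-\frac{\eta^2}{2m},\qquad \mathbb E\xi'^2\le\Big(\eta\sqrt{\tfrac5{4m}}+\eta^2\sqrt{\tfrac1{2m}}\Big)^2\le\frac{3\eta^2}{2m}.
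$$
Hence $\mathbb Ee^{-\xi}\le1-\eta D/m+2\eta^2/m$. Substitute $\eta=1/32$. ∎

To analyze the penalty step, define
$$
\ell_\lambda(x)=e^{-\Psi(x,\lambda)},\qquad L(\lambda)=\mathbb E_\mu\ell_\lambda,\qquad L^*=\min_{\lambda\in[0,1]}L(\lambda).
$$
The function $\Psi(x,\cdot)$ vanishes at zero and is a minimum of affine functions with slopes in $[-1,1]$. So $\ell_\lambda(x)$ lies in $[1/e,e]$ and is continuous and log-convex in $\lambda$. Also $L^*\le L(0)=1$.

**Lemma 4.** *In a penalty step, $\mathbb E\,e^{-\xi}\le L^*+\dfrac1{1024\,m}$.*

*Proof.* Let $\hat\lambda$ be the algorithm's choice, and let $\lambda^*$ minimize $L$. Here $\xi=\mathbb E_\mu\Psi(X,\hat\lambda)$, so $e^{-\xi}\le L(\hat\lambda)$ by Jensen's inequality.

Fix $a>0$ and a point $\lambda$ with $L(\lambda)=L^*+a$. Log-convexity gives
$$
L^*\le L\big((\lambda+\lambda^*)/2\big)\le\mathbb E_\mu\sqrt{\ell_\lambda\ell_{\lambda^*}},
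$$
and therefore $\mathbb E_\mu(\sqrt{\ell_\lambda}-\sqrt{\ell_{\lambda^*}})^2\le a$. So the difference $V=\ell_\lambda(X)-\ell_{\lambda^*}(X)$ satisfies $\mathbb EV=a$ and $\mathbb EV^2\le4ea\le11a$. It follows that $\mathbb Ee^{-V/22}\le1-a/44$. By Markov's inequality, the empirical objective at $\lambda$ is at most its value at $\lambda^*$ with probability at most $e^{-n_0a/44}$.

Since $L$ is convex, at most two points have $L(\lambda)=L^*+a$. If $L(\hat\lambda)\ge L^*+a$, then one of them lies between $\lambda^*$ and $\hat\lambda$. The empirical objective is convex and minimized at $\hat\lambda$, so its value at that point is at most its value at $\lambda^*$. Thus
$$
\mathbb P\big[L(\hat\lambda)\ge L^*+a\big]\le2e^{-n_0a/44}.
$$
Integrating over $a$ gives $\mathbb EL(\hat\lambda)-L^*\le88/n_0\le1/(1024m)$. ∎

We now use the validity of the test to show that one of the two steps is useful.

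**Lemma 5.** *If $L^*>e^{-1/(16m)}$, then $D\ge1/8$.*

*Proof.* For an instance $Q=(\mu',\omega')$, the chain rule gives
$$
\begin{aligned}
&\mathrm{KL}(\bar Q\|\bar G)+\lambda(\Gamma(Q)-\gamma)\\
&\qquad=\mathrm{KL}(\mu'\|\mu)+\mathbb E_{\mu'}\Big[\mathrm{KL}\big(q_{X,\omega'(X)}\,\|\,g(\cdot\mid X)\big)+\lambda\big(\Gamma_X(\omega'(X))-\gamma\big)\Big].
\end{aligned}
$$
Minimizing over $\omega'$ turns the bracket into $\Psi(X,\lambda)$. Minimizing over $\mu'$ then gives $-\log L(\lambda)$, by Lemma 9(b).

Let $\mathcal S$ be the set of $(a,b)\in\mathbb R^2$ such that some instance $Q$ has $\mathrm{KL}(\bar Q\|\bar G)\le a$ and $\Gamma(Q)-\gamma\le b$. This set is convex, because mixtures of instances are instances and both functionals are convex. Apply Lemma 9(c) to $a+\lambda b$ on $\mathcal S\times[0,1]$:
$$
\inf_Q\big\{\mathrm{KL}(\bar Q\|\bar G)+(\Gamma(Q)-\gamma)^+\big\}=-\log L^*<\frac1{32N}.
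$$
So some instance $Q$ has $\mathrm{KL}(\bar Q\|\bar G)\le1/(32N)$ and $\Gamma(Q)\le\gamma+1/(32N)$. The second bound gives $F(Q)\le1/4$. The first gives $\mathrm{TV}(\bar Q^{\otimes N},\bar G^{\otimes N})\le1/8$, by Pinsker's inequality. Hence $F(G)\le3/8$. ∎

**Completing the proof.** We average Lemmas 3 and 4 over the coin toss. If $L^*>e^{-1/(16m)}$, then $D\ge1/8$ and $L^*\le1$, so
$$
\mathbb Ee^{-\xi}\le1+\frac1{2m}\Big(-\frac1{512}+\frac1{1024}\Big)=1-\frac1{2048\,m}.
$$
Otherwise $L^*\le1-1/(17m)$. Since $D\ge-1/2$ always holds,
$$
\mathbb Ee^{-\xi}\le1+\frac1{2m}\Big(\frac9{512}-\frac1{17}+\frac1{1024}\Big)\le1-\frac1{2048\,m}.
$$
These bounds hold at every step, conditionally on the past. By Markov's inequality,
$$
\mathbb P\Big[\sum_t\xi_t\le B\Big]\le e^{B}e^{-T/(2048m)}\le\delta.
$$
Outside this event, Lemma 1 gives $\Lambda(J(\hat\pi;P)-\gamma)>0$. As $\Lambda\ge0$, we conclude that $J(\hat\pi;P)>\gamma$. ∎

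## 5 Conclusion

A valid certificate that a better policy exists can always be converted into a policy. The worst-case cost of the conversion is $\Theta(N^2B)$ samples. A test with good power therefore bounds, up to a constant, the size of a follow-up study that suffices for learning, whatever the covariates are.

Our proof uses the fact that the test is valid on a set of instances closed under mixtures. It does not cover tests that are valid only for Markov dynamics, only for Gaussian outcomes, or only under unconfoundedness with unknown propensities. We also make no claim about running time. Finally, a factor $\log^3N$ separates Corollary 2 from Theorem 4.

## Appendix A: Proofs for Section 3

### A.1 Proof of Theorem 2

**Lemma 6.** *In a sequential experiment, for every instance $Q$ there is an instance $Q^0$ with $\Gamma(Q^0)=0$ and $\mathrm{TV}(\bar Q,\bar Q^0)\le\Gamma(Q)$.*

*Proof.* We keep the covariate law and work at a fixed $x$. The law of the record and all policy values depend on $\omega(x)$ only through the conditional laws of each observation given the preceding history and action. Conversely, any such conditional laws arise from some law on tables: fill in the table in order of increasing round. So we may modify these conditional laws freely.

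For a history $\zeta$ that precedes an action, let $V^*(\zeta)$ be the optimal expected outcome from $\zeta$ under $Q$. Call a history or trajectory *on-path* if all its actions agree with $d_0(x)$. We process the on-path histories from the last round to the first. Processing $\zeta$ will make the baseline's value from $\zeta$ equal to $V^*(\zeta)$.

When we reach $\zeta$, its on-path successors have been processed. So the baseline's current value $y$ from $\zeta$ equals the original value of following the baseline once and then acting optimally. In particular, $y\le V^*(\zeta)$. If the inequality is strict, change $Y=0$ to $Y=1$ with probability $(V^*(\zeta)-y)/(1-y)$ on every on-path trajectory through $\zeta$.

These changes only raise the baseline's values, and they do not affect what follows a deviation. At the end, the baseline's value from each on-path $\zeta$ is therefore at least $V^*(\zeta)$, while deviating at $\zeta$ yields at most $V^*(\zeta)$. Hence the baseline is optimal.

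The baseline's value from the empty history has risen by exactly $\Gamma_x(\omega(x))$. This is the probability, under the baseline, that the outcome is changed. The logging policy gives each on-path trajectory at most the probability that the baseline does. So the law of the record moves by at most $\Gamma_x(\omega(x))$ in total variation. Average over $x$. ∎

Let $\phi$ be the probability that $\mathcal A$ outputs $1$. If $\Gamma(Q)\le\gamma$, then $F(Q)\le1/8$ by validity. Suppose instead that $\gamma<\Gamma(Q)\le\gamma+1/(8N)$. Put
$$
Q'=(1-a)Q+aQ^0,\qquad a=1-\gamma/\Gamma(Q).
$$
Convexity gives $\Gamma(Q')\le\gamma$, and Lemma 6 gives $\mathrm{TV}(\bar Q,\bar Q')\le a\,\Gamma(Q)\le1/(8N)$. So $F(Q)\le F(Q')+1/8\le1/4$. Thus Theorem 1 applies with target $\gamma+3/(32N)$, which exceeds $\gamma+1/(11N)$.

Now run $\mathcal A$ on $O(\log(1/\delta))$ independent batches. If at least $5/8$ of the runs output $0$, output $0$. If at least $5/8$ output $1$, run Algorithm 1 on fresh data with this target and confidence parameter $\delta/2$. Otherwise abstain.

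By Hoeffding's inequality, with probability at least $1-\delta/2$ both frequencies are within $1/8$ of their means. Suppose this holds. If we output $0$, then $\mathcal A$ outputs $0$ with probability at least $1/2$, so $0$ is correct by validity. If we run Algorithm 1, then $F(P)\ge1/2$, so it fails with probability at most $\delta/2$. Finally, if $\mathcal A$ abstains with probability at most $1/8$, then it gives the correct answer with probability at least $3/4$, and we do not abstain. ∎

### A.2 Proofs of Corollaries 1 and 2

**Corollary 1.** Compute $R=O(\log(1/\delta))$ independent copies of $\hat\Gamma$, and let $\hat y$ be the $\lceil5R/8\rceil$-th largest. By Lemma 9(d), with probability at least $1-\delta/2$ all empirical tail probabilities are within $1/8$ of the true ones. In that case $\hat y\ge y$, and a fresh copy of $\hat\Gamma$ is at least $\hat y$ with probability at least $1/2$.

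If $\hat y\le1/(16N)$, return the baseline. Otherwise apply Theorem 1 to fresh data, with $\phi=\mathbf 1(\hat\Gamma\ge\hat y)$, $\gamma=\hat y-1/(16N)$ and confidence parameter $\delta/2$. Its hypothesis holds because $\gamma+1/(32N)<\hat y$. ∎

**Corollary 2.** If either constant is optimal, then $\mathcal A$ outputs $1$ with probability at most $1/8$. So we can follow Appendix A.1, running Algorithm 1 once with each constant as the baseline and dividing $\delta$ among the steps. This gives treatment probabilities $\pi_0,\pi_1:\mathcal X\to[0,1]$ such that $\pi_a$ beats the constant $a$ by $\kappa=1/(11N)$.

One of the two beats the better constant by $\kappa$. Since $\pi_a=\int_0^1\mathbf 1(\pi_a>t)\,dt$, so does some deterministic rule $\mathbf 1(\pi_a>t)$.

The variable $S=(2A-1)(2Y-1)$ has conditional mean $\tau(X)$. So the gain of $\mathbf 1(\pi_a>t)$ over never treating is
$$
\mathbb P[\pi_a(X)>t,\ S=1]-\mathbb P[\pi_a(X)>t,\ S=-1].
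$$
By Lemma 9(d), $O(N^2\log(1/\delta))$ fresh samples estimate all these gains to within $\kappa/4$. The empirically best rule then beats both constants by $\kappa/2$. ∎

### A.3 Proof of Theorem 3

**The one-round experiment.** The covariates are $x=(j,v,\sigma)\in[k]\times(\mathbb F_2^p\setminus\{0\})\times\mathbb F_2$, and we call $j$ the *block*. The action $A\in\{0,1\}$ is a fair coin, and the baseline action is $0$. The observation is $(\alpha,\beta,Y)\in\mathbb F_2^p\times\mathbb F_2^p\times\{0,1\}$.

For an arbitrary instance with treatment effect $\tau$, define
$$
C=\mathbf 1(A=Y),\qquad \rho(x)=\min_{i\in\{0,1\}}\mathbb P[C=i\mid X=x].
$$
Since $\mathbb P[C=1\mid X=x]=(1+\tau(x))/2$, we have
$$
|\tau(x)|=1-2\rho(x),\qquad \Gamma=\mathbb E\,\tau(X)^+=\mathbb P[C=1]-\mathbb E\rho(X).\tag{5}
$$
An ordered pair of distinct samples from the same block is a *conflict* if, in $\mathbb F_2$,
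$$
\langle\alpha,v'\rangle+\langle\beta',v\rangle\ne(C+\sigma)(C'+\sigma').
$$
Primes refer to the second sample.

**Lemma 7.** *There is an absolute constant $K$ such that, on any instance with $\mathbb E\rho(X)\ge1/16$, a sample of size at least $K\sqrt k$ contains a conflict with probability at least $7/8$.*

*Proof.* We first show that two samples with covariates $x,x'$ in one block conflict with probability at least $\rho(x)\rho(x')$. We may assume that both factors are positive. For $i\in\mathbb F_2$, draw $\alpha_i$ from the law of $\alpha$ given $X=x$ and $C+\sigma=i$. Draw $\beta'_{i'}$ in the same way at $x'$, with all draws independent. Consider the four equations
$$
\langle\alpha_i,v'\rangle+\langle\beta'_{i'},v\rangle=ii'\qquad(i,i'\in\mathbb F_2).
$$
The left sides sum to $0$ and the right sides sum to $1$, so at least one equation fails. Hence the four conditional probabilities of a conflict sum to at least one. Each pair $(i,i')$ occurs with probability at least $\rho(x)\rho(x')$, which proves the claim.

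Let block $j$ have mass $\mu_j$, and let $\rho_j$ be the mean of $\rho$ on it. Two independent samples from the block conflict with probability at least $\rho_j^2$. Call the block *heavy* if $\mu_j\ge1/(64k)$ and $\rho_j\ge1/32$. The other blocks contribute at most $1/64+1/32$ to $\mathbb E\rho(X)$. So the heavy blocks have total mass at least $1/64$.

Using independent random labels, form $\lfloor64k\mu_j\rfloor\ge32k\mu_j$ disjoint bins of mass $1/(64k)$ in each heavy block. There are at least $k/2$ bins. Draw a Poisson number of samples with mean $\sqrt k$. The bins are then independent, and each receives at least two samples with probability $\Omega(1/k)$. Those two samples conflict with probability at least $32^{-2}$. So a conflict occurs with probability at least some absolute constant $c>0$.

By Markov's inequality, the Poisson count exceeds $2\sqrt k/c$ with probability at most $c/2$. A fixed sample of size $\lceil2\sqrt k/c\rceil$ therefore contains a conflict with probability at least $c/2$. Repeat a constant number of times. ∎

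**The hard instances.** An instance in $\mathcal Q$ is specified by a vector $\theta_j\in\mathbb F_2^p$ and a matrix $M_j\in\mathbb F_2^{p\times p}$ for each block. The covariates are uniform. With $a^*(x)=\langle\theta_j,v\rangle+\sigma$, the observation is
$$
\alpha=M_jv,\qquad \beta=M_j^\top v+\langle\theta_j,v\rangle\theta_j,\qquad Y=\mathbf 1(A=a^*(x)).
$$
Then $C=a^*(X)$, which is a fair bit because $\sigma$ is. The baseline has mean outcome $1/2$, and $\Gamma=1/2$. There are no conflicts, since
$$
\langle M_jv,v'\rangle+\big\langle M_j^\top v'+\langle\theta_j,v'\rangle\theta_j,\ v\big\rangle=\langle\theta_j,v\rangle\langle\theta_j,v'\rangle.
$$

**Lemma 8.** *Draw all $\theta_j$ and $M_j$ independently and uniformly. Any policy computed from $n$ samples has expected mean outcome at most $1/2+n/(2kp)$.*

*Proof.* Condition on the sampled covariates and actions. Let $V_j$ be the span of the vectors seen in block $j$. Given $v^*\notin V_j$, choose $t$ with $\langle t,v\rangle=0$ on $V_j$ and $\langle t,v^*\rangle=1$. Consider the bijection
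$$
(\theta_j,M_j)\mapsto(\theta_j+t,\ M_j+\theta_jt^\top).
$$
For $v\in V_j$, it preserves $\langle\theta_j,v\rangle$ and $\alpha$. It adds $\langle\theta_j,v\rangle t$ to each of the two terms of $\beta$, so it preserves $\beta$ too. Thus it preserves the data while flipping $\langle\theta_j,v^*\rangle$. Given the data, $a^*(j,v^*,\sigma)$ is therefore a fair bit.

If block $j$ has $n_j$ samples, the fraction of nonzero vectors that lie in $V_j$ is at most
$$
\frac{2^{\min(n_j,p)}-1}{2^p-1}\le\frac{n_j}p,
$$
by convexity. So the expected outcome is $1/2$ outside a set of covariates of mass at most $n/(kp)$. ∎

**Proof of (a).** The existence algorithm draws $O(\sqrt k)$ samples. It outputs $1$ if there is no conflict and the frequency of $C=1$ is at least $7/16$. Otherwise it abstains.

If $\Gamma\le1/4$, then (5) gives $\mathbb P[C=1]\le3/8$ or $\mathbb E\rho(X)\ge1/8$. Validity follows from Hoeffding's inequality in the first case and from Lemma 7 in the second. On $\mathcal Q$, Hoeffding's inequality shows that the algorithm outputs $1$ with probability at least $7/8$.

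Lemma 8 gives the stated bound on expected gain. A $1/8$-valid improving algorithm that abstains with probability at most $1/8$ must achieve mean outcome above $3/4$ with probability at least $3/4$. So $9/16\le1/2+n/(2kp)$, which gives $n\ge kp/8$.

**Proof of (b).** Now there are no covariates. The first action is *stay* or *enter*, and the first observation is a triple $(j,v,\sigma)$. The second round is as above, and the baseline is (stay, $0$). Thus $B\le\log k+(3p+2)\log2$.

In $\mathcal Q$, entering leads to one of the hard instances above. After staying, $Y$ is Bernoulli$(3/4)$ under both actions, and all other observations are fixed constants. A policy can improve on the baseline only if its rule after entering has mean outcome above $3/4$. Units that stay carry no information about the instance. So Lemma 8 again gives $n_{\mathrm{imp}}\ge kp/8$.

For an arbitrary instance, define $\tau$ and $\rho$ conditionally on entering, and let $y_0$ be the baseline's mean outcome. Outcomes are nonnegative, so entering and then acting optimally yields at least $\mathbb E|\tau|=1-2\mathbb E\rho$. Hence $\Gamma=0$ implies $y_0\ge7/8$ or $\mathbb E\rho\ge1/16$.

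Draw $O(\sqrt k)$ samples. Output $1$ if at least $K\sqrt k$ units entered, those units have no conflict, and the sample mean of $4Y\cdot\mathbf 1(\text{actions}=(\text{stay},0))$ is at most $13/16$. Otherwise abstain. This sample mean is unbiased for $y_0$. Validity and power on $\mathcal Q$ follow from Lemma 7 and Hoeffding's inequality, as in (a). ∎

### A.4 Proof of Theorem 4

Let $\mathcal X=[k]\times\{0,1\}$, let the baseline be action $0$, and put $\varepsilon=1/(420\log k)$. An instance in $\mathcal Q$ is specified by signs $s_1,\dots,s_k$. It has uniform covariates and
$$
\tau(j,0)=\varepsilon(-1+2s_j),\qquad \tau(j,1)=\varepsilon(-1-2s_j),\qquad \mathbb P[Y=1\mid x,a]=\tfrac12+\big(a-\tfrac12\big)\tau(x).
$$

**Upper bound for policy existence.** Call block $j$ *complete* if both of its types appear in the sample. For each complete block, multiply the values of $S=(2A-1)(2Y-1)$ at the first appearance of each type. Given the covariates, these products are independent signs with means $\tau(j,0)\tau(j,1)$. Output $1$ if there are at least $6\varepsilon^{-4}$ complete blocks and the average product is at most $-3\varepsilon^2/2$. Otherwise abstain.

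If either constant policy is optimal, all the means are nonnegative. On $\mathcal Q$, they all equal $-3\varepsilon^2$. In each case, given enough complete blocks, Hoeffding's inequality puts the average on the wrong side of the cutoff with probability at most $e^{-6}$. This proves validity for both versions of the problem.

It remains to count complete blocks on $\mathcal Q$. With a Poisson sample size of mean $n\le k$, their number is binomial with mean at least $n^2/(16k)$. So a sample of size $O(\sqrt k\,\varepsilon^{-2})$ has enough complete blocks with probability $1-o(1)$.

**Lower bound for improving policy.** Draw the signs uniformly, and let $n\le k\log k$. By a Chernoff bound, with probability $1-o(1)$ every block has at most $6\log k$ samples. Each sample changes the posterior log-odds of its block's sign by at most $\log\frac{1+3\varepsilon}{1-3\varepsilon}\le7\varepsilon$. On this event the log-odds are at most $1/10$ in absolute value, so $|\mathbb E[s_j\mid\text{data}]|\le1/20$ for all $j$.

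Let the output treat type $(j,i)$ with probability $\pi_{ji}$, and put $b_j=\pi_{j0}-\pi_{j1}$. Its gain is
$$
\frac\varepsilon{2k}\sum_j\big(2s_jb_j-\pi_{j0}-\pi_{j1}\big)\le\frac\varepsilon{2k}\sum_j\big(2s_jb_j-|b_j|\big).
$$
A positive gain therefore requires $b\ne0$ and $R:=\sum_js_jb_j/\sum_j|b_j|>1/2$. The variable $1+R$ is nonnegative and has posterior mean at most $21/20$. By Markov's inequality, $R>1/2$ has posterior probability at most $7/10$.

So every algorithm succeeds with average probability at most $7/10+o(1)$, which is below the required $3/4$. A policy that beats both constants beats the baseline, so the bound covers that version too. ∎

## Appendix B: Helper Lemmas

**Lemma 9 (Standard results).**

*(a) (Redundancy–capacity theorem; Cover and Thomas, 2006, Section 13.1.) For finitely many laws $q_u$ on a finite set, $\min_g\max_u\mathrm{KL}(q_u\|g)$ equals the capacity of the channel $u\mapsto q_u$. The minimum is attained at a mixture of the $q_u$.*

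*(b) (Gibbs variational principle.) For a probability measure $\mu$ and a bounded measurable $f$, we have $\min_{\mu'}\{\mathrm{KL}(\mu'\|\mu)+\mathbb E_{\mu'}f\}=-\log\mathbb E_\mu e^{-f}$.*

*(c) (Sion, 1958.) Let $f$ be continuous and affine in each argument on a product of two nonempty convex subsets of Euclidean spaces, one of which is compact. Then $\inf_a\sup_bf(a,b)=\sup_b\inf_af(a,b)$.*

*(d) (Dvoretzky–Kiefer–Wolfowitz inequality; Massart, 1990.) The empirical distribution function of $n$ i.i.d. real variables is uniformly within $\epsilon$ of the true one with probability at least $1-2e^{-2n\epsilon^2}$.*

**Lemma 10 (Subsample averaging).** *Let $\Phi$ and $m=2N$ be as in Section 3.1. For i.i.d. $W_1,\dots,W_m$ with any law,*
$$
\mathbb E\operatorname{Var}\big(\Phi(W_1,\dots,W_m)\mid W_1,\dots,W_{m-1}\big)\le\frac1{8m}.
$$

*Proof.* Symmetrizing $\phi$ does not change $\Phi$, so assume that $\phi$ is symmetric. Its Hoeffding decomposition (van der Vaart, 1998, Section 11.4) is
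$$
\phi=\sum_{I\subseteq[N]}\phi_{|I|}(W_I),
$$
where, for $i\ge1$, $\phi_i$ has mean zero in each argument. The terms are orthogonal, so $\sum_{i\ge1}\binom Ni\mathbb E\phi_i^2=\operatorname{Var}\phi\le1/4$. Averaging over subsamples gives
$$
\Phi=\sum_{i=0}^N\frac{\binom Ni}{\binom mi}\sum_{I\subseteq[m],\,|I|=i}\phi_i(W_I).
$$
The expected conditional variance is the total squared norm of the terms with $m\in I$. It equals
$$
\sum_{i\ge1}\frac im\cdot\frac{\binom Ni}{\binom mi}\cdot\binom Ni\mathbb E\phi_i^2 .
$$
Since $\binom Ni/\binom mi\le2^{-i}$ and $i2^{-i}\le1/2$, this is at most $1/(8m)$. ∎
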